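# An Exponential Gap Between Implicit and Explicit Chain-of-Thought for In-Context Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a scratchpad, one linear attention layer can run gradient descent (GD) either by looping (implicit chain-of-thought, CoT) or by generating tokens (explicit CoT) (Anonymous, 2027). We show that the two paradigms nevertheless differ exponentially in the number of steps they need. For isotropic Gaussian regression with $d$ examples in dimension $d$, $T$ loops reach risk $O(2^{-T/2}+1/d)$, while the risk of explicit CoT decays only polynomially in $T$. The lower bound allows any constant depth, full attention among the examples, any polynomial hidden width, and real-valued tokens of dimension $d^{2-\delta}$. It covers linear attention, and softmax attention with bounded logits, provided gradients do not explode under teacher forcing. For polynomial steps and fixed $T$, we determine the optimal risk, constant included. The width exponent $2$ is optimal. Two further lower bounds, for exact simulation of GD and for finite precision, make no assumption on gradients.

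## 1 Introduction

Implicit CoT rewrites every token at each step. Explicit CoT leaves the prompt unchanged and appends one token. Anonymous (2027) compare the two on in-context weight prediction and query prediction. They find that implicit CoT can fail by overwriting its context, that explicit CoT can fail for lack of writable state, and that $O(d)$ scratchpad rows repair both failures.

This leaves open whether the repaired paradigms are equally powerful. A looped layer can double the number of GD steps it has simulated at every loop. Could a deep transformer with a large scratchpad keep up by generating tokens?

The usual tools do not answer this question.

- Degree counting fails, because $T$ generated tokens can already have degree exponential in $T$.
- Matrix–vector lower bounds do not apply, because an MLP acting on every example is not a bounded number of matrix–vector products.
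- Two-party communication bounds do not apply, because one layer of full attention can move the whole data set across any cut.

We study the derivative of the answer with respect to the labels. With the generated tokens held fixed, this derivative has degree only linear in $T$. A successful model must make it invert the data matrix, and a short, narrow transcript cannot supply the missing degree.

**Table 1:** Weight prediction after $T$ steps with $N=d$ examples. The explicit models are stable (Definition 2.1), and $c=\delta/40$.

| Paradigm | Token dimension | Range | Risk |
|---|---|---|---|
| Implicit, one layer | $O(d)$ | all $T$ | $O(2^{-T/2}+1/d)$ |
| Explicit, degree $k$ | $d^{2-\delta}$ | $kT\le c\log_2 d$ | $\ge (1-o(1))/(\lceil kT/2\rceil+1)$ |
| Explicit, degree $k$ | $d^{2-\delta}$ | $k,T\le d^c$ | $\ge (1-o(1))/(kT+1)^2$ |
| Explicit, softmax with bounded logits | $d^{2-\delta}$ | $T\le d^c$ | $\ge 1/(T^2\operatorname{polylog} d)$ |

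Our contributions are the following.

- We prove an exponential separation on both regression tasks, against multi-layer transformers (Theorems 3.3, 4.1 and 5.3).
- We find the exact limiting risk of explicit CoT for fixed $T$ and even step degree (Theorem 3.3).
- We show that a scratchpad of dimension $d^{2-\delta}$ does not close the gap, while dimension $d^2$ does (Proposition 5.1).
- We remove the stability assumption for exact simulation (Theorem 3.2), and for finite precision with arbitrary decoding (Theorem 5.4).

## 2 Preliminaries

Fix $\alpha\ge1$ and let $N=\alpha d$. The matrix $X\in\mathbb R^{N\times d}$ has independent $N(0,1/N)$ entries and rows $x_i^\top$. We draw $\beta\sim N(0,I_d/d)$ and $x_q\sim N(0,I_d/N)$ independently, and set $y=X\beta$. Up to scaling, this is the noiseless model of Anonymous (2027). We write $\beta_G$ for the $G$-th GD iterate from zero with step size $\eta=1/9$. Unmarked matrix norms are operator norms, and asymptotics are as $d\to\infty$.

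**Tasks.** A prompt is *admissible* if $\|X\|\le3$, $\|y\|\le6$ and $\|x_q\|\le2$. The event $\mathcal A=\{\|X\|\le3,\|\beta\|\le2,\|x_q\|\le2\}$ has probability $1-e^{-\Omega(d)}$. The risks of weight prediction and query prediction are
$$\mathbb E\big[1_{\mathcal A}\|\hat\beta-\beta\|^2\big]\qquad\text{and}\qquad N\,\mathbb E\big[1_{\mathcal A}(\hat y_q-\beta^\top x_q)^2\big].$$
In weight prediction, $x_q$ is omitted throughout. Predicting zero has risk $1-o(1)$.

**Implicit CoT.** We iterate one linear attention layer with a diagonal gain $A$ on the residual connection:
$$Z\mapsto AZ+\sum_h W_h^VZ\,\mathrm{Mask}(Z)^\top W_h^{KQ}Z.\tag{1}$$
The mask keeps the $N$ example columns.

**Explicit CoT.** The model generates tokens
$$s_t=f_t(s_1,\dots,s_{t-1},X,y,x_q)\in\mathbb R^m,\qquad t=1,\dots,T,$$
where each $f_t$ is $C^3$. We call $s=(s_1,\dots,s_T)$ the *transcript*, and abbreviate the recursion as $s=f(s,X,y,x_q)$. The prediction is $\Pi s$, where $\Pi$ selects coordinates of $s_T$. The dimension $m$ includes the scratchpad.

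The model has *degree* $k\ge1$ if each $f_t$ is a polynomial of degree at most $k$ in $X$ when its other arguments are fixed. For example, $L$ blocks of linear attention and bilinear MLPs have degree at most $6^L$, for any masks, heads and hidden width.

**Frozen Jacobian.** For weight prediction, define
$$R=(I-\partial_sf)^{-1}=\sum_{j<T}(\partial_sf)^j,\qquad J=\Pi R\,\partial_yf\in\mathbb R^{d\times N}.\tag{2}$$
At the true transcript, $J=\partial\hat\beta/\partial y$. At any other $s$, it is the derivative obtained by backpropagating through the steps with the tokens forced to equal $s$. For fixed $(s,y)$, it has degree at most $kT$ in $X$.

**Definition 2.1.** Fix $\delta\in(0,1)$ and put $c=\delta/40$. A sequence of explicit models is *narrow* if $m\le d^{2-\delta}$ and $T\le d^c$.

Given $M\ge d$, a *forced point* consists of an admissible prompt and a vector $s$ within $1/M$ of the transcript of some, possibly different, admissible prompt. The sequence is *stable* if, for some $M\le\exp(d^c)$:

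1. transcripts of admissible prompts have norm at most $M$;
2. at every forced point, $R$ and the first three derivatives of $f$ in $(s,y,x_q)$ have norm at most $M$;
3. at every forced point, $\|J\|\le d^c$.

Condition 3 is the substantive one. GD has $\|R\|,\|J\|\le T$. If the first two derivatives of $f$ are $O(1)$, then $\|R\|,\|J\|\le e^{O(T)}$, so condition 3 holds for $T$ up to a small multiple of $\log d$.

## 3 In-Context Weight Prediction

### 3.1 Implicit CoT

The upper bound is the Newton–Schulz iteration, whose implementation by transformers is known (Giannou et al., 2023; Fu et al., 2024). We include it for comparison.

**Theorem 3.1.** *There is a two-head layer (1) of width $O(d)$ whose output after $T$ loops is exactly $\beta_{2^{T-1}}$. Its risk is $O(2^{-T/2}+1/d)$ if $\alpha=1$, and at most $e^{-\Omega(2^T)}+e^{-\Omega(d)}$ if $\alpha>1$.*

### 3.2 Explicit CoT

We begin with exact simulation, the criterion used by Anonymous (2027).

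**Theorem 3.2.** *Suppose an explicit model of degree $k$, with real-analytic $f$, outputs $\beta_G$ on every prompt. Then*
$$T\ge\frac{2G-1}{k}\qquad\text{or}\qquad mT\ge\frac{d^2}{16G^3}.$$

A model could abandon GD and still predict well. Our main result rules this out.

**Theorem 3.3.** *Consider narrow, stable explicit models of degree $k\le d^c$, and put $K=kT$.*

*(a) If $(2\alpha)^K\le d^c$, the risk is at least*
$$\frac{1-o(1)}{1+\alpha+\dots+\alpha^{\lceil K/2\rceil}}.$$
*For fixed $T$ and fixed even $k$, a stable model with $m=d$ attains this value.*

*(b) If $\alpha=1$, the risk is at least $(1-o(1))/(K+1)^2$.*

Take $k$ constant and let $d\to\infty$. When $N=d$, risk $\varepsilon$ takes $\Theta(1/\varepsilon)$ generated tokens but only $O(\log(1/\varepsilon))$ loops. When $\alpha>1$, the two counts are $\Theta(\log(1/\varepsilon))$ and $O(\log\log(1/\varepsilon))$.

### 3.3 The Writable-State Bottleneck

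We outline the proof given in Appendix C.1. In suitable random bases, part of $X$ is a chain of blocks, each carrying an independent random rotation. Small risk forces $J$ to correlate with the product of all these rotations.

If the chain is long compared with the degree of $J$, then $J$ is a combination of terms that each ignore some rotation. Such a term is nearly orthogonal to the product, except with extremely small probability. That probability is small enough for a union bound over a net of all narrow transcripts. Implicit CoT escapes the union bound because each loop writes $\Theta(d^2)$ numbers.

## 4 In-Context Query Prediction

Here the output is a scalar, so we let $J$ be its mixed derivative in $x_q$ and $y$. Differentiating $s=f(s,X,y,x_q)$ twice gives
$$u^\top Jv=\Pi R\,D^2f\big[(R\,\partial_{x_q}f\,u,\,0,\,u),\ (R\,\partial_yf\,v,\,v,\,0)\big],\tag{3}$$
where $D^2f$ is taken in $(s,y,x_q)$. This formula defines $J$ at every forced point, and stability refers to this $J$.

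**Theorem 4.1.** *A two-head layer (1) of width $O(d)$ outputs $\beta_{2^{T-1}}^\top x_q$ after $T$ loops, with the risk bounds of Theorem 3.1. The lower bounds of Theorem 3.3 hold for query prediction with $K=2kT$.*

## 5 Adding a Scratchpad and Nonlinear Layers

### 5.1 The Size of the Scratchpad

Theorem 3.3(a) gives the same limiting risk for every $m$ from $d$ to $d^{2-\delta}$. This range cannot be extended to $d^2$.

**Proposition 5.1.** *For $N=d$, there is a stable explicit model of degree $1$, with $m=d^2$ and $T=\lfloor c\log_2d\rfloor$, whose weight prediction risk is $O(d^{-c/2})$.*

### 5.2 Multi-Layer and Softmax Transformers

Consider $L$ blocks, each consisting of (1) followed by the MLP $Z\mapsto Z+W_3((W_1Z)\odot(W_2Z))$. Tokens are embedded linearly, and generated tokens may also attend to earlier generated tokens.

**Corollary 5.2.** *Fix $L$, $T$, the number of heads, and a bound on the operator norms of all weight matrices. If $m\le d^{2-\delta}$, these transformers are stable. Hence they obey the lower bounds of Theorems 3.3 and 4.1 with $k=6^L$.*

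Now fix constants $L,a,b$. A *soft transformer* has $L$ blocks, with hidden width, number of heads and all parameters bounded by $d^a$. It may use linear or softmax heads with any fixed masks, biases, positional encodings, normalization, and gated MLPs with a fixed real-analytic activation such as GELU or SiLU. At forced points we require two bounds:

- softmax logits and activation arguments lie in $[-b,b]$;
- the quantity under the square root in each normalization lies in $[1/b,b]$.

**Theorem 5.3.** *Let $N=d$. If a soft transformer with explicit CoT is narrow and is stable with $M\le d^a$, then for large $d$ its risk on either task is at least $1/(T^2\log^Cd)$. The constant $C$ does not depend on $d$ or $T$.*

Thus risk $d^{-c}$ takes such a model $d^{c/2}/\operatorname{polylog}d$ generated tokens, against $O(\log d)$ loops.

### 5.3 Finite Precision

Finite precision can replace stability when the scratchpad is nearly linear. In a *$p$-bit model of degree $k$*, step $t$ chooses a polynomial map $g_t:\mathbb R^{N\times d}\to\mathbb R^m$ of degree at most $k$, with entries bounded by $2^p$ on $\{\|X\|\le3\}$. It then observes $g_t(X)+2^{-p}\xi_t$, where $\xi_t$ is a fresh standard Gaussian vector.

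The choices and the output $\hat\beta$ are arbitrary measurable functions of $y$, earlier observations and independent randomness. This permits rounding, sampling and discontinuous decoding.

**Theorem 5.4.** *Let $N=d$, and let $y\sim N(0,I_d/d)$ be independent of $X$. For each $a\ge1$ there is $c_a>0$ such that the following holds. If $m\le d\log^ad$, $\ p\le\log^ad$, $\ \|\hat\beta\|\le\log^ad$ and $kT\le c_a\log d/\log\log d$, then*
$$\mathbb E\big[1_{\|X\|\le3}\|X\hat\beta-y\|^2\big]\ge\frac{1-o(1)}{\lceil kT/2\rceil+1}.$$

The lower bounds of Anonymous (2027) also use independent labels. The looped layer of Theorem 3.1 makes this objective $O(2^{-T/2}+1/d)$.

## 6 Conclusion and Limitation

A scratchpad of size $O(d)$ lets explicit CoT follow GD. Within the classes studied here, keeping pace with a looped layer requires nearly $d^2$ numbers per token.

Several restrictions remain. The risk bounds for wide, real-valued tokens assume stability, and we do not know whether this is necessary. Beyond logarithmic $T$ we prove a bound of order $1/T^2$, although we expect $1/T$. The softmax result excludes hard attention. Finally, we count sequential steps rather than arithmetic operations, and we do not show that training finds the looped construction.

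## A Related Works

**Chain-of-Thought.** Xu & Sato (2026) and Zhang (2026) separate looping from token generation under complexity assumptions. An exponential separation between full and frozen-cache looping for pointer chasing appears in arXiv:2612.12433. Chen et al. (2024) prove unconditional multi-layer lower bounds using causal masking and small width. Our bounds concern Gaussian regression, allow full attention, and constrain the dimension of the emitted token while permitting any polynomial hidden width.

**In-Context Learning and Algorithm Simulation.** Huang et al. (2025) and Takanami & Pehlevan (2026) analyze CoT regression in one-layer models. Gatmiry et al. (2024) give depth lower bounds for in-context regression. Lower bounds for algorithms that access the data through matrix–vector products include Braverman et al. (2020), Celentano et al. (2020), Dereziński et al. (2026) and Shamir (2026). Our steps may read arbitrary bounded-degree polynomials of the entire matrix. Theorem 3.3(a) shows that this does not improve on average-case optimal polynomial iterations, as studied by Pedregosa & Scieur (2020).

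## B Expressivity

### B.1 Implicit CoT

*Proof of Theorem 3.1 and the upper bound in Theorem 4.1.* Give each token fields $(x,y,p,o,\iota)$. Encode example $i$ as $(x_i,y_i,\eta x_i,0,0)$ and the query as $(x_q,0,0,0,1)$. Let $A$ multiply $p$ by $2$, erase $o$, and fix the other fields.

The first head gives source $i$ and target $j$ the score $x_i^\top p_j$, and writes the value $-p_i$ into $p$. The matrix $P=[p_1,\dots,p_N]$ therefore follows $P_{t+1}=2P_t-P_tXP_t$. By induction,
$$P_t=\eta\sum_{j<2^t}(I-\eta X^\top X)^jX^\top.$$

The second head writes into $o$. For weight prediction it has score $y_i\iota_j$ and value $p_i$. For query prediction it has score $p_i^\top x_j$ and value $y_i$. After $T$ loops the query holds $P_{T-1}y$ or $x_q^\top P_{T-1}y$, as claimed.

Let $\lambda_i$ be the eigenvalues of $X^\top X$, and put $u=\eta2^T$. Both risks are at most $d^{-1}\mathbb E\sum_ie^{-u\lambda_i}$, and so is the objective of Theorem 5.4. If $\alpha>1$, then $\lambda_{\min}=\Omega(1)$ with probability $1-e^{-\Omega(d)}$, which gives the bound.

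If $\alpha=1$, delete $j\ge2$ columns of $X$ to obtain $Y$. The inverse Wishart mean gives $\mathbb E\operatorname{tr}(Y^\top Y)^{-1}=d(d-j)/(j-1)$. By interlacing and $e^{-x}\le1/x$, the risk is at most $j/d+d/(u(j-1))$. Take $j=1+\lceil d/\sqrt u\rceil$. If this $j$ is at least $d$, the claimed bound is trivial. ∎

*Proof of Proposition 5.1.* Use $s_1=\eta X^\top$, then $s_{t+1}=2s_t-s_tXs_t$, and finally $s_T=s_{T-1}y$. At forced points $\|s_t\|\le2^t$ and $J=s_{T-1}$, so $\|J\|\le d^c$. The remaining quantities in Definition 2.1 are at most $d\,2^{O(T^2)}$. The risk bound follows from Theorem 3.1. ∎

### B.2 Explicit CoT

*Proof of Theorem 3.2.* We count dimensions, in the spirit of Kumar (2019). Assume $kT<2G-1$. Set $y=0$, and let $X$ be a symmetric $d\times d$ matrix $S$ padded with zero rows. The transcript $s(S)$ is analytic. Differentiating the output in $y$ gives
$$J(s(S),S)=\eta\sum_{j<G}(I-\eta S^2)^jS,\tag{4}$$
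where zero columns are omitted. This identity extends to small complex $S$.

Let $\mathcal V$ be the set of complex symmetric matrices at which all homogeneous Taylor components of $s$ of degrees $1,\dots,2G-1$ vanish. It contains $0$, so its codimension is at most $(2G-1)mT$.

For $S\in\mathcal V$ we have $s(\tau S)=s(0)+O(\tau^{2G})$. Hence
$$J(s(\tau S),\tau S)=J(s(0),\tau S)+O(\tau^{2G}).$$
The first term on the right has degree at most $kT<2G-1$ in $\tau$. Comparing coefficients of $\tau^{2G-1}$ in (4) yields $S^{2G-1}=0$.

Thus every $S\in\mathcal V$ has corank at least $r=\lceil d/(2G-1)\rceil$. Symmetric matrices of corank at least $r$ form a variety of codimension $r(r+1)/2$. Therefore $(2G-1)mT\ge d^2/(2(2G-1)^2)$. ∎

## C Risk Lower Bounds

### C.1 The Main Argument

Let $\Theta$ consist of all $\theta=(s,y,x_q)$ in which $s$ is the transcript of some admissible prompt, $\|y\|\le6$ and $\|x_q\|\le2$. Write $J=J(\theta,X)$.

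**Proposition C.1.** *Consider narrow, stable models for either task, and let $1\le K\le2d^{2c}$. Suppose that for every $\theta\in\Theta$, the map $J(\theta,\cdot)$ is within $1/d$ of a polynomial of degree at most $K$, uniformly on $\{\|X\|\le3\}$. Then the lower bounds in Theorem 3.3(a) and (b) hold.*

*Proof.* **Step 1: from risk to the Jacobian.** For a $C^1$ map $F$, the divergence theorem gives
$$\operatorname*{avg}_{\|\beta\|=\rho}F(\beta)\beta^\top=\frac{\rho^2}{d}\operatorname*{avg}_{\|\beta\|\le\rho}\partial F(\beta).$$
Fix $X$ with $\|X\|\le3$. Put $\chi=1_{\|\beta\|\le2}$ and $\nu=\mathbb E[\chi\|\beta\|^2]=1-o(1)$. Integrating over $\rho$ shows that
$$\mathbb E_\beta[\chi(\hat\beta-\beta)\beta^\top]=\frac{\nu}{d}(\bar JX-I),$$
where $\bar J=\bar J(X)$ is an average of matrices $J(\theta,X)$ with $\theta\in\Theta$. The functions $\sqrt{d/\nu}\,\chi\beta_i$ are orthonormal. By Bessel's inequality, the conditional risk is at least $(\nu/d)\|\bar JX-I\|_F^2$.

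For query prediction, apply the divergence identity in both $\beta$ and $x_q$. Then apply Bessel's inequality to the truncated products $\beta_i(x_q)_j$. This gives the same bound up to a factor $1-o(1)$. In both cases,
$$\text{risk}\ge\frac{1-o(1)}{d}\,\mathbb E\|\Delta\|_F^2,\qquad\Delta=1_{\|X\|\le3}(I-\bar JX).\tag{5}$$

**Step 2: a chain of blocks.** Let $n=2\ell-1$ be the least odd integer that is at least $K+1$ in case (a), or at least $(K+1)^2$ in case (b). Put $w=\lfloor d^{1-10c}\rfloor$. Apply Lemma D.1 with a uniformly random frame $V_0$, and use its notation.

Since $n=O(d^{4c})$, we have $n\gamma=O(d^{-c})$. On $\mathcal E$, therefore,
$$\|z\|_F^2\le(1+o(1))\,w\Sigma,\qquad\Sigma=\sum_{j<\ell}\alpha^j.$$
Also on $\mathcal E$, the product of the norms of the factors of $\psi$ is at most $\pi=2\alpha^{(\ell-1)/2}$.

Lemma D.2 provides coefficients $c_I$ with $\sum|c_I|\le\Gamma$, where $\Gamma=2^{K+1}$ in case (a) and $\Gamma=2(K+1)$ in case (b). In either case $\Gamma\pi=O(d^{2c})$. Since $\|X^I\|\le\|X\|$, whenever $\|X\|\le3$ we have
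$$\Big\|J(\theta,X)-\sum_{I\ne\varnothing}c_IJ(\theta,X^I)\Big\|\le\frac{\Gamma+1}{d}.\tag{6}$$

**Step 3: a union bound over transcripts.** The derivative of $R$ is $R(D\partial_sf)R$. Thus (2), (3) and stability show that $J$ is $M^{O(1)}$-Lipschitz between points of $\Theta$ at distance at most $1/M$. Consequently there is a finite set $\Theta_0\subset\Theta$ whose Jacobians approximate every $J(\theta,\cdot)$ within $1/d$ on $\{\|X\|\le3\}$, with
$$\log(2|\Theta_0|)\le H=O\big((mT+N+d)\log M\big)=O(d^{2-\delta+2c}).$$

Fix $I\ne\varnothing$ and $e\in I$. Condition on the frames, $X_*$, all the matrices $P_1,\dots,P_n$, and every rotation except $A_e$. This fixes $X^I$. Suppose that $\mathcal E$ holds and $\|X^I\|\le3$. Since $\psi$ contains $A_e$ exactly once,
$$\operatorname{tr}\big(V_0^\top J(\theta,X^I)U_\ell\psi\big)=\operatorname{tr}(Q_\theta A_e)$$
for a fixed matrix $Q_\theta$ with $\|Q_\theta\|_F\le\sqrt w\,d^c\pi$.

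By (F1) in Appendix D, this trace is centered and sub-Gaussian with scale $O(d^c\pi)$. Its expected maximum modulus over $\Theta_0$ is $O(d^c\pi\sqrt H)$. Passing from $\Theta_0$ to $\Theta$ costs at most $w\pi/d$.

Let $\mathcal G=\mathcal E\cap\{\|X\|\le3\}$. Summing over $I$ in (6), and recalling that $\bar J$ is an average, we obtain
$$\mathbb E\Big[1_{\mathcal G}\big|\operatorname{tr}(V_0^\top\bar JU_\ell\psi)\big|\Big]=O(\Gamma\pi d^c\sqrt H)=O(d^{1-16c})=o(w).\tag{7}$$

**Step 4: conclusion.** Because $V_0^\top z=I$ and $Xz=U_\ell\psi$, on $\mathcal G$ we have
$$\operatorname{tr}(V_0^\top\Delta z)=w-\operatorname{tr}(V_0^\top\bar JU_\ell\psi).$$
The frame $V_0$ is uniform and independent of $X$, so $\mathbb E\|V_0^\top\Delta\|_F^2=(w/d)\mathbb E\|\Delta\|_F^2$. Now (7) and Cauchy–Schwarz give
$$(1-o(1))\,w^2\le\frac wd\,\mathbb E\|\Delta\|_F^2\cdot w\Sigma.$$
By (5), the risk is at least $(1-o(1))/\Sigma$. In case (a), $\ell-1=\lceil K/2\rceil$. In case (b), $\Sigma=\ell\le(K+1)^2$. ∎

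### C.2 Polynomial and Softmax Models

*Proof of Theorems 3.3 and 4.1.* The Jacobian (2) has degree at most $kT$. In (3), block $t$ of $D^2f[\cdot,\cdot]$ has degree at most $k+2k(t-1)$, and block $(T,t)$ of $R$ has degree at most $k(T-t)$. So (3) has degree at most $2kT$. Proposition C.1 gives the lower bounds.

For attainment, fix an even $K=kT$. Apply Lemma D.1 with $w=1$, $\ell=K/2+1$ and a uniform unit vector $V_0$. The vectors $(X^\top X)^jV_0$ for $1\le j<\ell$ have the same span as $X^\top U_1,\dots,X^\top U_{\ell-1}$. The orthogonal complement of this span in $\operatorname{span}(V_0,\dots,V_{\ell-1})$ is the line through $z$. Hence
$$\min_{r(0)=1,\ \deg r<\ell}\|r(X^\top X)V_0\|^2=1/\|z\|^2.$$

The scalars $P_e$ converge in every $L^p$, to $1$ for odd $e$ and to $\alpha^{-1/2}$ for even $e$. Choose the polynomial $r$ that is optimal for these limiting values. Then $\mathbb E\|r(X^\top X)V_0\|^2\to1/\Sigma$.

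Write $r(\lambda)=1-\lambda q(\lambda)$. The estimator $q(X^\top X)X^\top y$ has limiting risk $1/\Sigma$. Horner's rule evaluates it in $T$ steps of degree $k$ with $m=d$. All relevant derivatives are $O(1)$, so this model is stable. ∎

*Proof of Corollary 5.2.* Ordinary and entrywise matrix products are both submultiplicative in operator norm. Masking is a sum of at most $T+2$ terms involving coordinate projections. By induction over layers and steps, all token matrices at forced points have norm $O(1)$.

A unit perturbation of $(s,y,x_q)$ changes the embedded matrix by $O(1)$ in norm. The product rule then bounds the first three derivatives of $f$ by $O(1)$. As $T$ is fixed, $R$ and $J$ are $O(1)$ too. Take $M=d$. ∎

*Proof of Theorem 5.3.* Write each softmax denominator as a known count times a mean of exponentials. That mean lies in $[e^{-b},e^b]$. Each $f_t$ is then a constant-depth, polynomial-size circuit made of affine maps, binary products, and univariate functions analytic near fixed compact intervals. At forced points, all intermediate values and their first two derivatives are $d^{O(1)}$.

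For a constant $B$, replace each univariate function by a Chebyshev truncation of degree $O(B\log d)$. By analyticity, we may take its $C^2$ error to be at most $d^{-B}$ on a slightly larger interval. The resulting map $\tilde f$ is a polynomial of degree $k=\log^{O(1)}d$, and $\tilde f_t$ depends only on the prompt and earlier tokens.

By induction on circuit depth, the values and first two derivatives of $\tilde f-f$ are at most $d^{O(1)-B}$ at forced points. Define $\tilde R$ and $\tilde J$ from $\tilde f$. We have
$$\tilde R-R=\tilde R\,(\partial_s\tilde f-\partial_sf)\,R,\qquad\|R\|\le d^a.$$
A large enough $B$ therefore gives $\|\tilde J-J\|\le1/d$. Since $\tilde J$ has degree at most $2kT$, Proposition C.1 applies in case (b). ∎

### C.3 Finite Precision

*Proof of Theorem 5.4.* Set
$$\ell=\lceil kT/2\rceil+1,\quad n=2\ell-1,\quad r=\lceil\log^{2a+2}d\rceil,\quad w=\lfloor d/(n^2r)\rfloor.$$
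Apply Lemma D.1 to $X^\top$, choosing $V_0$ so that $y=\|y\|V_0v$ for a unit vector $v$. In this proof, $X^I$ denotes the transpose of $(X^\top)^I$. On $\mathcal E$,
$$\|z\|^2\le(1+o(1))\ell,\qquad\psi=\pm A_n\cdots A_1+O(r^{-1/2}).$$

We simulate the model with $n$ players, where player $e$ sees every rotation except $A_e$. This follows the polynomial-splitting idea of Håstad & Goldmann (1991). The labels, frames, $X_*$, matrices $P_e$, determinants $\det A_e$, noise and internal randomness are public.

For step $t$, let $E_t=\{(t-1)k+1,\dots,tk+1\}$. Since $|E_t|>\deg g_t$,
$$g_t(X)=\sum_{\varnothing\ne I\subseteq E_t}(-1)^{|I|+1}g_t(X^I).$$
In increasing order, each player $e\in E_t$ announces the sum of the terms with $\min I=e$. Its entries are clipped to $[-2^{p+k},2^{p+k}]$ and rounded to multiples of $2^{-p}/(dm)$. The announcements and the public noise are added to form the simulated observation.

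The last player of one step is the first player of the next. So the players speak in order, and each sends $h=O(m(p+k+\log d))=O(rd)$ bits. When $\|X\|\le3$, no clipping occurs. Comparing the Gaussian means then shows that the real and simulated runs have total variation distance at most $T(k+1)/d$.

Apply Lemma D.3 with $q=n^5r^3$ and output $\pm U_\ell^\top\hat\beta/\log^ad$. For small $c_a$ we have $q^n\le\sqrt d$, so its bound is $O(r^{-1/2})$. With $\mathcal G=\mathcal E\cap\{\|X\|\le3\}$, it follows that
$$\big|\mathbb E[1_{\mathcal G}\langle U_\ell^\top\hat\beta,\psi v\rangle]\big|=O(r^{-1/2}\log^ad)+o(1)=o(1).$$
On the other hand,
$$\langle y-X\hat\beta,\,zv\rangle=\|y\|-\langle U_\ell^\top\hat\beta,\psi v\rangle.$$
Take expectations on $\mathcal G$ and apply Cauchy–Schwarz. ∎

## D Supplementary Lemmas

For $w\ge3$, the uniform measure $\mu$ on either component of $O(w)$ has mean zero. It also satisfies a logarithmic Sobolev inequality with constant $O(1/w)$ in the Frobenius metric (Meckes, 2019, Chapter 5). We use two standard consequences.

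- **(F1)** A centered $1$-Lipschitz function is sub-Gaussian with scale $O(w^{-1/2})$.
- **(F2)** Any law $\nu$ has a coupling $(A,\tilde A)$ with $\mu$ such that $\mathbb E\|A-\tilde A\|_F^2\le C\,\mathrm{KL}(\nu\|\mu)/w$ (Otto & Villani, 2000).

A *frame* is a matrix with $w$ orthonormal columns. The first lemma is a block version of Gaussian bidiagonalization (Silverstein, 1985).

**Lemma D.1.** *Let $n=2\ell-1$, $nw\le d/2$ and $\gamma=\sqrt{w/d}+nw/d$. Let $V_0$ be a frame in $\mathbb R^d$ independent of $X$. On an enlarged probability space, there are mutually orthogonal frames $V_0,\dots,V_{\ell-1}$ in $\mathbb R^d$ and $U_1,\dots,U_\ell$ in $\mathbb R^N$, and a decomposition $X=X_*+\sum_{e=1}^nX_e$ with*
$$X_{2j-1}=U_jA_{2j-1}P_{2j-1}V_{j-1}^\top,\qquad X_{2j}=U_jP_{2j}A_{2j}^\top V_j^\top,$$
*such that the following hold.*

1. *The $A_e$ are independent Haar matrices in $O(w)$. They are jointly independent of the frames, of $X_*$, and of the positive definite matrices $P_e$.*
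2. *The matrices $X^I=X-\sum_{e\in I}X_e$ satisfy $\|X^I\|\le\|X\|$.*
3. *Put $z_0=I$, $\ z_j=-A_{2j}P_{2j}^{-1}A_{2j-1}P_{2j-1}z_{j-1}$ and $z=\sum_{j<\ell}V_jz_j$. Then $Xz=U_\ell\psi$, where*
$$\psi=\pm A_nP_nA_{n-1}P_{n-1}^{-1}\cdots A_1P_1.$$
4. *There is an event $\mathcal E$, determined by the $P_e$, of probability at least $1-2ne^{-w/2}$. On it, the eigenvalues of $P_e$ are $1+O(\gamma)$ for odd $e$ and $\alpha^{-1/2}(1+O(\gamma))$ for even $e$.*

*Proof.* Reveal $XV_0$, and choose a uniformly random orthonormal basis $U_1$ of its range. Next reveal the part of $X^\top U_1$ orthogonal to $V_0$, and choose a uniformly random orthonormal basis $V_1$ of its range. Continue alternately, each time projecting away the earlier frames.

At each stage, the unrevealed part of $X$ is an independent Gaussian matrix between the remaining orthogonal complements. The newly revealed matrix is therefore a $p\times w$ Gaussian matrix. Here $p=N-(j-1)w$ at stage $2j-1$, and $p=d-jw$ at stage $2j$.

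Its polar factors $Q$ and $P_e$ are independent, and $Q$ is uniform. The new frame is $QA_e^\top$ for an independent Haar matrix $A_e$. Hence the new frame, $A_e$ and $P_e$ are independent. Later stages use only the frames, the unrevealed part and fresh randomness. This proves the decomposition and item 1. The remainder satisfies $X_*V_j=0$ and $U_j^\top X_*=0$ for $j<\ell$.

The blocks $X_e$ are the edges of the path $V_0,U_1,V_1,\dots,U_\ell$. Reflecting all frames before edge $e$ is an orthogonal change of coordinates that negates only $X_e$. Averaging with the original matrix deletes that edge without increasing the norm. Repeating this proves item 2.

Item 3 holds because consecutive terms of $Xz$ cancel. For item 4, a standard $p\times w$ Gaussian matrix has singular values within $2\sqrt w$ of $\sqrt p$ with probability at least $1-2e^{-w/2}$ (Davidson & Szarek, 2001). ∎

The next lemma uses symmetrization (Minsky & Papert, 1969) and square interpolation nodes, as in Špalek (2008).

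**Lemma D.2.** *If $n\ge K+1$, there are numbers $c_I$, depending only on $n$ and $K$, such that*
$$g(X)=\sum_{\varnothing\ne I\subseteq[n]}c_I\,g(X^I)$$
*for every polynomial $g$ of degree at most $K$, with $\sum|c_I|\le2^{K+1}$. If $n\ge(K+1)^2$, they can be chosen with $\sum|c_I|\le2(K+1)$.*

*Proof.* The value $g(X^I)$ has degree at most $K$ in the indicators of $I$. Its average $h(j)$ over sets of size $j$ is therefore a polynomial of degree at most $K$ in $j$, and $h(0)=g(X)$.

Put $r=K+1$ and interpolate $h(0)$. The nodes $1,\dots,r$ give Lagrange weights of modulus $\binom ri$. The nodes $1^2,\dots,r^2$ give weights of modulus
$$\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(r!)^2}{(r-i)!\,(r+i)!}\le2.\qquad∎$$

The last lemma adapts to rotations the many-instances approach of Viola & Wigderson (2009) for pointer jumping.

**Lemma D.3.** *Let $A_1,\dots,A_n$ be independent, each uniform on a component of $O(w)$, and let $v$ be a fixed unit vector. Players $1,\dots,n$ speak in order. Player $j$ sends $h$ bits determined by the earlier messages and $(A_i)_{i\ne j}$. Let $u$ be a function of the messages with $\|u\|\le1$. For every integer $q\ge2$ with $q^n<w$,*
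$$\mathbb E\langle u,A_n\cdots A_1v\rangle\le Cn\left(\sqrt{\frac{nh}{qw}}+\sqrt{\frac{q^n}{w}}\right).$$

*Proof.* We construct $q^j$ partial runs at stage $j$, starting from one empty run. First compute player $j$'s message in each of the $q^{j-1}$ existing runs. These messages do not use $A_j$.

Let $\mathcal P_{j-1}$ record all copies and messages from earlier stages. Draw $q$ conditionally independent copies $A_j^{(i)}$ from the law of $A_j$ given $(\mathcal P_{j-1},A_{>j})$, and extend every run by every copy. Conditional resampling preserves joint laws. So each run, together with $A_{>j}$, is distributed as a true run.

Put $I_j=I(\mathcal P_j;A_{>j})$ and $b_j=I(A_j;\mathcal P_{j-1}\mid A_{>j})\le I_{j-1}$. The expected conditional divergence of each copy from the uniform law is $b_j$. The chain rule gives
$$I_j\le(I_{j-1}-b_j)+q^{j-1}h+qb_j\le qI_{j-1}+q^{j-1}h.$$
Thus $I_j\le jq^{j-1}h$.

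Let $Y_0=v$ and $Y_j=[A_j^{(1)}Y_{j-1},\dots,A_j^{(q)}Y_{j-1}]$. Let $W_j$ be a matrix with orthonormal columns nearest to $Y_j$, and put $\varepsilon_j^2=q^{-j}\mathbb E\|Y_j-W_j\|_F^2$.

Conditionally on $(\mathcal P_{j-1},A_{>j})$, use (F2) to couple the copies with independent uniform matrices $\tilde A^{(i)}$. The matrix $\tilde Y=[\tilde A^{(1)}W_{j-1},\dots,\tilde A^{(q)}W_{j-1}]$ satisfies
$$\mathbb E\|\tilde Y^\top\tilde Y-I\|_F^2\le q^{2j}/w.$$
Its distance from the matrices with orthonormal columns is at most $\|\tilde Y^\top\tilde Y-I\|_F$. The triangle inequality now gives $\varepsilon_0=0$ and
$$\varepsilon_j\le\varepsilon_{j-1}+C\sqrt{\frac{I_{j-1}}{wq^{j-1}}}+\sqrt{\frac{q^j}{w}}.\tag{8}$$

Stop after stage $n-1$, and put $Q=q^{n-1}$. The last player does not see $A_n$, so $\mathcal P_{n-1}$ determines the outputs of all $Q$ runs. Collect them as the columns of $U$, so that $\|U\|_F\le\sqrt Q$.

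By (F2), couple $A_n$ with a uniform matrix independent of $\mathcal P_{n-1}$. That matrix has mean zero, so
$$\mathbb E\langle u,A_n\cdots A_1v\rangle=\frac1Q\,\mathbb E\operatorname{tr}(U^\top A_nY_{n-1})\le\varepsilon_{n-1}+C\sqrt{\frac{I_{n-1}}{wQ}}.$$
Summing (8) and using $I_j/q^j\le nh/q$ completes the proof. ∎
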